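\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ty}[1]{\langle #1\rangle}

\begin{document}
\title{Universally Optimal Posted Prices for Online Path Selection with Small, Subpath-Closed Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents arrive one at a time at a capacitated network and ask to reserve bandwidth permanently along a path. The optimal competitive ratio on the worst network has been known, up to a constant, since 1993. We determine it, up to an absolute constant, on each individual network, directed or undirected and with arbitrary capacities. We assume that requests are small, that values per unit rate lie in $[1,\theta]$, and that the possible requests are closed under subpaths, as they are when any two nodes may ask to be connected. The ratio is then $\Theta(1+\log(\theta h))$, where $h$ counts the heavily loaded links that a unit of traffic cannot avoid. For sufficiently small requests, one deterministic posted-price mechanism attains this ratio on every network. It uses power-law prices with a self-tuned exponent and runs in polynomial time given a cheapest-route oracle, although the ratio itself is NP-hard to approximate within any constant. In contrast, on some lines every tuning of the classical exponential price is almost exponentially worse than optimal.
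\end{abstract}

\section{Introduction}

An operator who sells bandwidth must answer each request before seeing the next one. A request accepted now may block several better ones later, and a request refused now may turn out to be the last. Competitive analysis measures the cost of this uncertainty by the worst ratio between the welfare attainable in hindsight and the welfare obtained online.

For small requests the classical answer is due to Awerbuch, Azar and Plotkin~\cite{AAP}. Suppose that routes have at most $M$ links and that values per unit rate vary by a factor of at most $\theta$. Then link prices that grow exponentially with utilization are $O(1+\log(\theta M))$-competitive, and on a line with equal capacities no algorithm does better. This is a statement about the worst network. An operator, however, owns one particular network and knows it completely. Only the arrivals are uncertain.

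Cao, Yu, Tan and Tsang~\cite{CYTT} therefore asked how topology, capacities and path lengths affect the achievable welfare. They studied exponential prices on lines and on binary trees with two capacity profiles, and obtained upper bounds that differ from case to case. Their work leads to the question of this paper: \textit{which property of a given capacitated network determines its optimal competitive ratio, and can one mechanism attain that ratio on all networks?} We call such a mechanism \emph{universally optimal}, allowing it to lose an absolute constant factor.

\subsection{Related Work}

\textbf{Online Routing and Packing.} The bound of~\cite{AAP} was extended to general packing problems by Buchbinder and Naor~\cite{BN}. Tr\"obst and Udwani~\cite{TU} found the sharp worst-case ratio $(1+o(1))\ln M$ for fractional packing of unit-value sets of size $M$. For a single link the optimal ratio is $1+\ln\theta$~\cite{ZCL}. Our lower bound builds on the adversary of~\cite{AAP}, which presents shorter and shorter intervals of a line.

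\textbf{Network-Dependent Guarantees.} Call admission has been studied on special topologies such as trees and meshes~\cite{AGLR}. Apart from~\cite{CYTT}, the closest work is that of Kolman and Scheideler~\cite{KS}. They bound the competitive ratio of unsplittable flow in terms of a network parameter, the flow number, by rerouting feasible flows along short paths. Our parameter is also defined by rerouting. It ignores lightly loaded links, so it can be constant even when long routes are unavoidable, and it comes with a matching lower bound on every network. Per-network optimality is known for oblivious routing~\cite{ACFKR}, and we borrow the term ``universally optimal'' from distributed computing~\cite{HWZ}. We know of no earlier result of this kind for online admission control on general networks.

\textbf{Power-Law Prices.} Powers of the load are standard potentials in load balancing~\cite{AAGKKV}, in pricing with production costs~\cite{HK,SST}, and in online packing under norm constraints~\cite{KMS}. There the exponent comes from the objective or from the dimension. We show that it can be as small as the optimal ratio of the network, and that it can be found online.

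\subsection{Contributions and Paper Organization}

We define the \emph{bottleneck number} $h\in[1,M]$ of a network and its family of requests, and put $\Lambda=1+\ln(\theta h)$. Let $C_{\min}$ be the smallest capacity. For subpath-closed requests with values per unit rate in $[1,\theta]$, we prove the following on every network.
\begin{itemize}
\item No randomized algorithm is better than $\Lambda/3$-competitive, however small the requests are (Theorem~\ref{thm:lower}).
\item A deterministic posted-price mechanism that does not know $h$ is $O(\Lambda)$-competitive for rates up to $C_{\min}/(10M\Lambda)$ (Theorem~\ref{thm:upper}).
\item A randomized rounding of this mechanism is $O(\Lambda)$-competitive for rates up to $C_{\min}/(8\Lambda)$ (Theorem~\ref{thm:round}).
\end{itemize}

Section~\ref{sec:system} proves these results and extends the characterization to moderate queueing costs. It also treats a minimum path length, which breaks subpath closure. For that case we obtain upper and lower bounds that need not match. Section~\ref{sec:cases} evaluates the ratio on lines, trees and symmetric networks, separates it from the ratio of exponential prices, and shows that it is hard to compute. Section~\ref{sec:concl} concludes.

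\section{System Description and Results}\label{sec:system}

The network is a finite directed or undirected multigraph with link set $E$ and capacities $C_e>0$. Paths are simple and have at least one link. A \emph{type} $R$ is a nonempty set of paths with a common source and destination, called its \emph{routes}. A nonempty family $\cR$ of types is fixed, and $M$ is the largest number of links on a route.

(\textbf{Arrival Instance}) Agent $i$ has a public type $R_i\in\cR$, a public rate $r_i>0$ and a private value $v_i$. On arrival she is either rejected or served in full, and permanently, on one route of $R_i$. The total rate on link $e$ may not exceed $C_e$. The welfare is the total value of the agents served.

\begin{assumption}[Small Requests]\label{as:small}
Every rate satisfies $r_i\le\epsilon$.
\end{assumption}

\begin{assumption}[Bounded Value per Unit Rate]\label{as:value}
For a known $\theta\ge1$, every agent has $p_i:=v_i/r_i\in[1,\theta]$.
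\end{assumption}

\begin{assumption}[Subpath Closure]\label{as:closed}
Every subpath $Q$ of a route can be assigned a type $\ty{Q}\in\cR$ containing $Q$ so that the following holds. If $P\in R\in\cR$ is cut into consecutive subpaths $Q_1,\dots,Q_k$, and $Q_j'\in\ty{Q_j}$ for each $j$, then some route of $R$ uses only links of $Q_1',\dots,Q_k'$.
\end{assumption}

Assumption~\ref{as:closed} covers the usual routing models.
\begin{itemize}
\item \emph{Free routing}~\cite{AAP}. There is a type for every connected pair of nodes, consisting of all paths between them. Here $\ty{Q}$ is the type of the ends of $Q$. The same works if only shortest paths are allowed.
\item \emph{Hop limits.} A type consists of all paths between two nodes with at most $\ell$ links, for any $\ell\le M$. Here $\ty{Q}$ has limit $|Q|$.
\item \emph{Prescribed paths or menus.} The routes form a subpath-closed family, such as all paths with at most $M$ links. Each single route is a type, and any other sets of routes may be types too. Here $\ty{Q}=\{Q\}$. This includes the path sets of~\cite{CYTT} with minimum length one.
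\end{itemize}

The competitive ratio of an algorithm is $\sup_I\OPT(I)/\mathbb{E}[\ALG(I)]$, over instances $I$ fixed in advance. Let $\alpha^*$ be its infimum over all randomized online algorithms. These may be tailored to the network, $\cR$, $\theta$ and $\epsilon$, may see the values, and may use unbounded computation. Assumptions~\ref{as:small}--\ref{as:closed} are in force unless we say otherwise.

(\textbf{Flows}) A \emph{flow} assigns a rate $x_{R,P}\ge0$ to each type $R$ and route $P\in R$. Its \emph{demand} is $d_R=\sum_Px_{R,P}$, its total rate is $|d|=\sum_Rd_R$, and its \emph{load} on $e$ is $\sum_{R}\sum_{P\ni e}x_{R,P}$. A flow is \emph{feasible} if its load is at most $C$. A demand is \emph{routable} if it is the demand of a feasible flow.

\begin{definition}[Bottleneck Number]\label{def:h}
The bottleneck number $h$ is the least real number $h\ge1$ such that every routable demand $d$ is the demand of a flow whose load $f$ satisfies
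\[
f\le 2C\qquad\text{and}\qquad\sum_{e}\big(f_e-C_e/2\big)^+\le h\,|d| .
\]
We write $\Lambda=1+\ln(\theta h)$.
\end{definition}

In words, the first half of every link is free, and an average unit of traffic must leave the free half at most $h$ times. The cap $2C$ prevents thin shortcuts from hiding real bottlenecks. Any feasible flow for $d$ shows that $h\le\max\{1,M/2\}$. Scaling all capacities by a common factor does not change $h$.

(\textbf{Prices}) For $y\in\mathbb{R}^E_{\ge0}$, the prices of a link set $S$, a type $R$ and a demand $d$ are
\[
y(S)=\sum_{e\in S}y_e,\qquad y(R)=\min_{P\in R}y(P),\qquad y(d)=\sum_Rd_R\,y(R).
\]
Deleting a set $S$ of links from a route $P\in R$ leaves at most $|S|+1$ segments $Q_j$. Apply Assumption~\ref{as:closed} to these segments and the single links of $S$. Since $y(\ty{e})\le y_e$, we get
\begin{equation}\label{eq:tri}
y(R)\le y(S)+\sum_jy(\ty{Q_j}).
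\end{equation}

\subsection{Posted-Price Mechanism}

Let $\omega_e$ be the current load and $u_e=\omega_e/C_e$ the utilization. For an exponent $\gamma$, the link prices and the potential are
\begin{equation}\label{eq:price}
y_e=2\theta\,u_e^{\gamma},\qquad \Phi_\gamma=\sum_e\omega_ey_e .
\end{equation}
Let $\cS$ be the set of types seen so far. The exponent \emph{passes the test} if
\begin{equation}\label{eq:test}
y(d)-\tfrac12|d|\le12\,\Phi_\gamma\qquad\text{for every routable $d$ supported on $\cS$.}
\end{equation}
The left side controls the welfare that the prices can turn away. The right side is controlled by the welfare already collected. A failed test means that lightly loaded links are overpriced, and raising the exponent makes them cheaper.

\begin{algorithm}[h]
\caption{Self-Tuning Power Prices (\textsf{STP})}
\begin{algorithmic}[1]
\STATE $\omega\leftarrow0$, $\cS\leftarrow\emptyset$, $\gamma\leftarrow\lceil\log_2(4\theta)\rceil$.
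\FOR{each arriving agent $i$}
\STATE Add $R_i$ to $\cS$. While \eqref{eq:test} fails, double $\gamma$.
\STATE Post the prices \eqref{eq:price}. Let $P_i$ be any cheapest route of $R_i$.
\IF{$v_i\ge r_i\,y(P_i)$}
\STATE The agent pays $r_i\,y(P_i)$, and $\omega_e\leftarrow\omega_e+r_i$ for $e\in P_i$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

An agent never reports her value, and her prices do not depend on it. The test is a linear program over feasible flows. Its dual minimizes $C\cdot w$ over $w\ge0$ subject to $w(R)\ge y(R)-\frac12$ for $R\in\cS$. A cheapest-route oracle separates these constraints. Given such an oracle and rational data, \textsf{STP} therefore runs in polynomial time by the ellipsoid method; we show below that $\gamma\le4\Lambda$ throughout. The oracle is available for free routing, shortest paths, hop limits and explicitly listed menus.

\subsection{Main Results I: The Optimal Ratio of Every Network}

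\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every network, every subpath-closed $\cR$ and every $\epsilon>0$,
\[
\alpha^*\ge\max\{1+\ln\theta,\ \tfrac12\ln h\}\ge\Lambda/3 .
\]
\end{theorem}

For $y\ge0$ and $s\ge0$, let $F_y(s)$ be the largest total rate of a routable demand supported on the types with $y(R)>s$. The first lemma bounds $F_y$ from above and does not use Assumption~\ref{as:closed}. The second bounds it from below.

\begin{lemma}[Sorted Arrivals]\label{lem:sorted}
If an $\alpha$-competitive algorithm exists, then $\int_0^\infty F_y(s)\,ds\le\alpha\,C\cdot y$ for every $y\ge0$.
\end{lemma}

\begin{proof}
Fix $0<\eta\le\epsilon$ and list the types in nonincreasing order of $y(R)$. For each type in turn, send agents of rate $\eta$ and value $\eta$, with total rate at least $\sum_eC_e$. Let $q_R$ be the expected rate of type $R$ that the algorithm serves.

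The agents with $y(R)>s$ form a prefix, which is itself an instance. Round an optimal flow down to multiples of $\eta$. This shows that the prefix has optimum at least $F_y(s)-N\eta$, where $N$ is the number of pairs $(R,P)$. Hence
\[
\sum_{R:\,y(R)>s}q_R\ge\frac{F_y(s)-N\eta}{\alpha}.
\]
Integrate over $0\le s\le\max_Ry(R)$, beyond which $F_y$ vanishes. The left side becomes $\sum_Rq_R\,y(R)$, which is at most $C\cdot y$ because the algorithm respects the capacities. Now let $\eta\to0$.
\end{proof}

\begin{lemma}[Chopping]\label{lem:chop}
Let $y=a+z$ with $0\le a\le1$ and $z\ge0$, and let $d$ be routable. For every $s\ge0$,
\[
F_y(s)\ge\frac{y(d)-C\cdot z}{s+1}-|d| .
\]
\end{lemma}

\begin{proof}
Let $x$ be a feasible flow with demand $d$, and consider a route $P\in R$. Cut off the shortest prefix $Q$ of $P$ with $y(\ty{Q})>s$, and repeat on the remainder as long as such a prefix exists. Let $k_P$ be the number of pieces cut off, and let $S$ consist of the last link of each piece.

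Deleting $S$ from $P$ leaves at most $k_P+1$ segments. Each is a proper prefix of a piece or is the final remainder, so its type has price at most $s$. Also $y(S)\le k_P+z(P)$. By \eqref{eq:tri},
\[
y(R)\le(k_P+1)(s+1)+z(P).
\]
Send rate $x_{R,P}$ along every piece $Q$ of $P$, as type $\ty{Q}$. The pieces of $P$ are disjoint, so the resulting flow is feasible. Thus $F_y(s)\ge\sum x_{R,P}\,k_P$. The claim follows from the last display and $\sum x_{R,P}\,z(P)\le C\cdot z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an $\alpha$-competitive algorithm. To prove $\alpha\ge\frac12\ln h$ we may assume $h>1$. Fix $h'\in(1,h)$. By Definition~\ref{def:h}, there is a routable $d$ for which the linear program
\[
\min\Big\{\sum_eo_e:\ f\text{ is the load of a flow with demand }d,\quad f-o\le C/2,\quad f\le2C,\quad o\ge0\Big\}
\]
has value greater than $h'|d|$. The program is feasible. Attach multipliers $a\ge0$ and $z\ge0$ to its two capacity constraints, and put $y=a+z$. The dual maximizes $y(d)-\frac12C\cdot a-2C\cdot z$ subject to $a\le1$. An optimal dual solution therefore has $y\ne0$ and
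\begin{equation}\label{eq:witness}
y(d)-C\cdot z\ \ge\ h'|d|+\tfrac12C\cdot a+C\cdot z\ \ge\ h'|d|+\tfrac12C\cdot y .
\end{equation}
By Lemma~\ref{lem:chop},
\begin{equation}\label{eq:harmonic}
F_y(s)\ge\frac{C\cdot y}{2(s+1)}\qquad\text{for }0\le s\le h'-1 .
\end{equation}
Lemma~\ref{lem:sorted} gives $\alpha\ge\frac12\ln h'$. Let $h'\to h$.

The bound $1+\ln\theta$ is the single-link argument of~\cite{ZCL}. Fix a type and let $F>0$ be its largest routable rate. For $j=0,\dots,k$, send agents of this type with rate $\eta$, value $\pi_j=\theta^{j/k}$ per unit rate, and total rate at least $F$. The expected welfare $W_j$ after batch $j$ is at least $\pi_j(F-N\eta)/\alpha$. With $W_{-1}=0$,
\[
F\ge\sum_{j=0}^k\frac{W_j-W_{j-1}}{\pi_j}
=\frac{W_k}{\pi_k}+\sum_{j=0}^{k-1}W_j\Big(\frac1{\pi_j}-\frac1{\pi_{j+1}}\Big)
\ge\frac{F-N\eta}{\alpha}\Big(1+k\big(1-\theta^{-1/k}\big)\Big).
\]
Let $\eta\to0$ and $k\to\infty$. Finally, $\Lambda/3$ is the average of the two bounds with weights $\frac13$ and $\frac23$.
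\end{proof}

\subsubsection{Upper Bound}

We compare with the \emph{fractional optimum}, which may serve any part of an agent for the proportional value and may split it over her routes. It is at least $\OPT$.

\begin{theorem}\label{thm:upper}
For every network and every subpath-closed $\cR$, if $\epsilon\le C_{\min}/(10M\Lambda)$, then \textsf{STP} respects all capacities and is $(1+1152\Lambda)$-competitive against the fractional optimum. In particular, its ratio is $O(\alpha^*)$.
\end{theorem}

The main step is to show that an exponent of order $\Lambda$ always passes the test. Definition~\ref{def:h} controls only the load above half the capacity. Subpath closure lets us apply it again to what lies below, and so on at every scale.

\begin{lemma}[Rerouting at All Scales]\label{lem:key}
Suppose $2^\gamma\ge\max\{4\theta,\,2h+2\}$. For every load vector $\omega\ge0$ and every routable $d$, the prices \eqref{eq:price} satisfy $y(d)\le\frac12|d|+12\Phi_\gamma$.
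\end{lemma}

\begin{proof}
We construct demands $d^0=d,d^1,d^2,\dots$ such that $2^kd^k$ is routable and $|d^k|\le(h+1)^k|d|$.

Given $d^{k-1}$, apply Definition~\ref{def:h} to $2^{k-1}d^{k-1}$ and scale back. We obtain a flow $x$ with demand $d^{k-1}$ and load $f\le4\cdot2^{-k}C$. Its overflow $o^k=(f-2^{-k}C)^+$ satisfies
\begin{equation}\label{eq:over}
o^k\le3\cdot2^{-k}C,\qquad\sum_eo^k_e\le h\,|d^{k-1}|\le(h+1)^k|d| .
\end{equation}
Delete each link $e$ with $f_e>0$ independently with probability $o^k_e/f_e$. Each route $P$ of $x$ falls into segments. Send rate $x_{R,P}$ along each of its segments $Q$, as type $\ty{Q}$, and take the expectation of the resulting flow. Let $d^k$ be the demand of this expected flow.

The expected flow has load $f-o^k\le2^{-k}C$, so $2^kd^k$ is routable. A route has at most one more segment than deleted links, so
\[
|d^k|\le|d^{k-1}|+\sum_eo^k_e\le(h+1)|d^{k-1}|.
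\]
This completes the construction.

Multiply \eqref{eq:tri} by $x_{R,P}$, sum, and take expectations. This gives $y(d^{k-1})\le y\cdot o^k+y(d^k)$. Since $y(d^k)\le2^{-k}C\cdot y\to0$, we conclude that
\[
y(d)\le\sum_{k\ge1}\sum_ey_e\,o^k_e .
\]

Put $\tau_k=\frac12(2h+2)^{-k}$. By \eqref{eq:over}, the terms with $y_e\le\tau_k$ sum to at most $\sum_{k\ge1}\tau_k(h+1)^k|d|=\frac12|d|$. If instead $y_e>\tau_k$, then
\[
2^{-\gamma k}\le(2h+2)^{-k}<2y_e=4\theta u_e^\gamma\le(2u_e)^\gamma ,
\]
so $2^{-k}<2u_e$. For a fixed link, the numbers $2^{-k}$ with this property sum to at most $4u_e$. By \eqref{eq:over}, the remaining terms sum to at most $\sum_e3C_e\cdot4u_e\cdot y_e=12\Phi_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(\textbf{Exponent}) We always have $2^\gamma\ge4\theta$. By Lemma~\ref{lem:key}, the exponent is doubled only when $2^\gamma<2h+2\le4h$. Hence at all times
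\[
2\le\gamma\le\max\{3+\log_2\theta,\ 4+2\log_2h\}\le4\Lambda .
\]
For every exponent $\gamma$ of the run, every agent $i$ and every link $e$, it follows that
\begin{equation}\label{eq:size}
(\gamma+1)\,r_i/C_e\le1/(2M).
\end{equation}

(\textbf{Feasibility}) If an agent buys a route through $e$, then $y_e\le\theta$. Thus $u_e^\gamma\le\frac12\le(1-\frac1{2\gamma})^\gamma$ by Bernoulli's inequality. So $u_e\le1-\frac1{2\gamma}$, and by \eqref{eq:size} her rate fits.

(\textbf{Potential}) We claim that at all times, for the current exponent $\gamma$,
\begin{equation}\label{eq:pot}
\Phi_\gamma\le4(\gamma+1)\,\ALG .
\end{equation}
Keep this $\gamma$ fixed and follow $\Phi_\gamma=2\theta\sum_eC_eu_e^{\gamma+1}$ from the start of the run. Consider an earlier accepted agent $i$, who saw utilizations $u_e\le1$ and an exponent $\gamma'\le\gamma$. Put $\eta_e=r_i/C_e$. She raised $\Phi_\gamma$ by at most
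\[
2\theta(\gamma+1)\,r_i\sum_{e\in P_i}(u_e+\eta_e)^\gamma .
\]
If $\eta_e\le u_e/\gamma$, then $(u_e+\eta_e)^\gamma\le3u_e^\gamma\le3u_e^{\gamma'}$. Otherwise $(u_e+\eta_e)^\gamma\le((\gamma+1)\eta_e)^\gamma\le(2M)^{-\gamma}$ by \eqref{eq:size}. Her payment $2\theta r_i\sum_{e\in P_i}u_e^{\gamma'}$ was at most $v_i$. The increase is therefore at most
\[
(\gamma+1)\big(3v_i+2\theta M(2M)^{-\gamma}r_i\big)\le4(\gamma+1)v_i ,
\]
where we used $2^\gamma\ge4\theta$ and $r_i\le v_i$. Summing over $i$ proves \eqref{eq:pot}.

(\textbf{Rejected Agents}) Let the fractional optimum serve rate $q_i\le r_i$ of agent $i$. The agents accepted by \textsf{STP} contribute at most $\ALG$ to it.

Let $J$ be the set of agents rejected under a given exponent $\gamma$, and let $y$ be the prices posted to the last of them. Prices never fall while the exponent is fixed, so $p_i<y(R_i)$ for all $i\in J$. Since $p_i\ge1$, this gives $p_i\le2y(R_i)-1$. The rates $q_i$ with $i\in J$ form a routable demand $d$. It is supported on types that had been seen when $y$ passed the test. By \eqref{eq:test} and \eqref{eq:pot},
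\[
\sum_{i\in J}p_iq_i\le2\big(y(d)-\tfrac12|d|\big)\le24\Phi_\gamma\le96(\gamma+1)\ALG\le144\gamma\,\ALG .
\]
The exponents grow by doubling and never exceed $4\Lambda$, so they sum to at most $8\Lambda$. The fractional optimum is thus at most $(1+1152\Lambda)\ALG$. The last assertion follows from Theorem~\ref{thm:lower}.
\end{proof}

The size bound in Theorem~\ref{thm:upper} involves $M$. Randomization removes this dependence, because the probability of overloading a link obeys the same power law as its price.

\begin{theorem}\label{thm:round}
For every network and every subpath-closed $\cR$, if $\epsilon\le C_{\min}/(8\Lambda)$, then a randomized online algorithm that does not know $h$ is $O(\Lambda)$-competitive against the fractional optimum. Consequently
\[
\alpha^*=\Theta\big(1+\ln(\theta h)\big),
\]
with absolute constants.
\end{theorem}

\begin{proof}
Split each arriving agent into $2|E|$ equal copies with the same value per unit rate, and feed them to a simulation of \textsf{STP}. The copies meet the size bound of Theorem~\ref{thm:upper}. So the simulated welfare $W$ is at least the fractional optimum divided by $1+1152\Lambda$.

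With probability $1/24$, choose one of the agent's copies uniformly at random. If that copy was served, \emph{nominate} the agent on its route. Serve a nominated agent if she fits. Nominations are independent across agents, and their expected total value is $W/24$.

Let $\gamma$, $\omega$ and $u$ be the final state of the simulation, which is deterministic. A nominated agent fails to fit on $e$ only if the total rate $Z$ of the other agents nominated on $e$ exceeds $t=C_e/2$. The variable $Z$ is a sum of independent terms in $[0,b]$, where $b=C_e/(2\gamma)$, and its mean is at most $\mu=u_eC_e/24$. The Chernoff bound gives
\[
\Pr[Z\ge t]\le(\mathrm{e}\mu/t)^{t/b}\le(u_e/4)^\gamma .
\]
By a union bound over the links of each route and by \eqref{eq:pot}, the expected value of the nominated agents who do not fit is at most
\[
\frac{\theta}{24}\sum_e\omega_e\Big(\frac{u_e}4\Big)^\gamma=\frac{\Phi_\gamma}{48\cdot4^\gamma}\le\frac{4(\gamma+1)}{4^\gamma}\cdot\frac W{48}\le\frac W{48}.
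\]
The expected welfare is therefore at least $W/48$. Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

\subsection{Main Results II: System-Level Costs and Minimum Path Length}

We now turn to the two other features studied in~\cite{CYTT}. In their $M/M/1$ model, the cost $\sum_eu_e/(1-u_e)$ is subtracted from the welfare.

\begin{corollary}\label{cor:cost}
Suppose that $\sum_{e\in P}1/C_e\le\frac14$ for every route $P$ and that $\epsilon\le C_{\min}/(16\Lambda)$. Then the optimal randomized ratio with $M/M/1$ costs is $\Theta(\Lambda)$.
\end{corollary}

\begin{proof}
If all utilizations are at most $\frac12$, the cost is at most $2\sum_e\omega_e/C_e$. This is at most half the total rate served, and so at most half the value served.

For the upper bound, apply Theorem~\ref{thm:round} with capacities $C/2$. This preserves $h$ and at least half of the fractional optimum. For the lower bound, take any instance from the proof of Theorem~\ref{thm:lower}. Halving and rounding down a fractional optimum yields a net welfare of at least a quarter of that optimum, less $O(\eta)$. That proof therefore applies to the value served, with $4\alpha$ in place of $\alpha$.
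\end{proof}

Next let $\cR$ contain all types whose routes have at most $M$ links, and let $h$ be its bottleneck number. Let $\cR_m$ contain the types in $\cR$ whose routes all have at least $m$ links, and suppose that it is nonempty. This family violates Assumption~\ref{as:closed} when $m>1$. Write $\alpha_m^*$ for its optimal ratio.

\begin{theorem}\label{thm:minlen}
On every network, if $\epsilon\le C_{\min}/(8\Lambda)$, then
\[
\max\{1+\ln\theta,\ \tfrac12\ln(h/m)\}\le\alpha_m^*\le O(\Lambda).
\]
In particular, $\alpha_m^*=\Theta(\Lambda)$ whenever $m\le\sqrt h$.
\end{theorem}

\begin{proof}
Only the bound $\frac12\ln(h/m)$ needs a new argument. Assume $h>m$ and fix $h'\in(m,h)$. By Definition~\ref{def:h}, some feasible flow has load $f$ and demand $d$ with $\sum_e(f_e-C_e/2)^+>h'|d|$. Relabel each of its routes $P$ as type $\{P\}$, which changes neither $f$ nor $|d|$. Let $y$ be the indicator of the links with $f_e>C_e/2$. Then $y(d)=f\cdot y$, so \eqref{eq:witness} holds with $z=0$, and \eqref{eq:harmonic} follows.

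Since $y\le1$, every type with $y(R)>m-1$ belongs to $\cR_m$. Apply Lemma~\ref{lem:sorted} to $\cR_m$ and integrate \eqref{eq:harmonic} over $[m-1,h'-1]$.
\end{proof}

\begin{remark}\label{rem:gap}\normalfont
No function of $h$, $m$, $M$ and $\theta$ can close this gap. Take a chain of $M=2^K$ stages, each with parallel unit links numbered $0,\dots,k$, where $1\le k\le K$. Let $m=M$ and $\theta=1$. Then $h=M/2$ for every $k$, but $\alpha_m^*=\Theta(k)$.

Accepting whatever fits is $O(k)$-competitive, because $\OPT\le k+1$. The lower bound is a halving argument in the style of~\cite{ANR,TU}. Start with the set $A$ of all stages. In round $j=1,\dots,k$, split $A$ into halves. For each half, send total rate one on the path that uses link $0$ in that half and link $j$ in all other stages. Then replace $A$ by a uniformly random half. The paths of the discarded halves are link-disjoint, so $\OPT\ge k$. The paths of the retained halves share a link, and they carry half of the online rate in expectation. Hence $\mathbb{E}[\ALG]\le2$.
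\end{remark}

\begin{remark}\normalfont
In~\cite{CYTT} values are normalized per link, so that $v_i/(|P_i|r_i)\in[1,\bar p]$. After rescaling, this implies Assumption~\ref{as:value} with $\theta=M\bar p/m$. Our upper bounds then give the ratio $O(1+\log(hM\bar p/m))$ for small requests on every network. Our lower bounds concern values per unit rate, and we do not claim them under the per-link normalization.
\end{remark}

\section{Case Studies}\label{sec:cases}

Throughout this section $\epsilon\le C_{\min}/(8\Lambda)$, so that $\alpha^*=\Theta(\Lambda)$.

\subsection{Impacts of Topology and Capacities}

\begin{corollary}\label{cor:ex}\leavevmode
\begin{enumerate}
\item[(a)] Consider a line with arbitrary capacities, whose types are the single paths with at most $M$ links. Let $w$ be the maximum, over routes $P$, of the number of links $e\in P$ with $C_e\le4\min_{e'\in P}C_{e'}$. Then $\alpha^*=\Theta(1+\ln(\theta w))$.
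\item[(b)] Fix $\beta>0$. Consider a complete binary tree whose links at level $i=0,\dots,D-1$ have capacity $\beta^{-i}$, and whose types are the single downward paths. If $1\le\beta\le2$, then $\alpha^*=\Theta(1+\ln(\theta D))$. Otherwise $\alpha^*=\Theta(1+\ln\theta)$, with constants depending on $\beta$.
\item[(c)] Consider free routing on a connected, undirected, vertex- and edge-transitive graph with unit capacities and diameter $D$. Then $D/4\le h\le6D$, so $\alpha^*=\Theta(1+\ln(\theta D))$.
\end{enumerate}
\end{corollary}

\begin{proof}
We first record a bound for single-path types. Suppose that a feasible flow of total rate $\rho$ has at least $w$ links of a set $S$ on each of its paths, and that $\sum_{e\in S}C_e\le\kappa w\rho$. With $y$ the indicator of $S$, Lemma~\ref{lem:chop} gives $F_y(s)\ge\rho(\frac w{s+1}-1)$. Integrating over $[0,w-1]$ in Lemma~\ref{lem:sorted} yields
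\begin{equation}\label{eq:handy}
\alpha^*\ge(\ln w-1)/\kappa .
\end{equation}
We combine this with $\alpha^*\ge1+\ln\theta$.

(\textbf{Line Network}) Send the largest feasible rate along a route attaining $w$. Then \eqref{eq:handy} applies with $\kappa=4$.

Conversely, fix a feasible flow and a link $e$. A path through $e$ that contains a link of capacity below $C_e/4$ contains the nearest such link on the left of $e$ or the nearest on its right. These paths therefore carry at most $C_e/2$. So $(f_e-C_e/2)^+$ is at most the rate of the paths through $e$ whose smallest capacity is at least $C_e/4$. Each path is counted for at most $w$ links, so $h\le w$.

(\textbf{Tree Network}) Let $1\le\beta\le2$. Choose a subtree $S$ with $n_i=2^{\lceil i\log_2\beta\rceil}$ links at level $i$, in which every link at level $i<D-1$ has $n_{i+1}/n_i\in\{1,2\}$ children. Since $\beta^i\le n_i<2\beta^i$, a unit flow spread evenly over its root-to-leaf paths is feasible, and $S$ has total capacity at most $2D$. So \eqref{eq:handy} applies with $w=D$ and $\kappa=2$. Also $h\le D$.

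If $\beta>2$, choose $k$ with $(2/\beta)^k\le\frac12$. In a feasible flow, the paths through $e$ that continue for $k$ more levels carry at most $C_e/2$. The overflow on $e$ is thus at most the rate of the paths that have $e$ among their last $k$ links. Hence $h\le k$. If $\beta<1$, choose $k$ with $\beta^k\le\frac12$. The same argument, with the link $k$ levels above $e$ and the first $k$ links of each path, gives $h\le k$.

(\textbf{Symmetric Network}) Let the graph have $n$ nodes and degree $\Delta$. Send one unit between each ordered pair of distinct nodes, split evenly over its shortest paths. By edge-transitivity every link has the same load $\lambda\le n^2D/|E|=2nD/\Delta$. Dividing by $\lambda$ gives a routable demand $d$. Every flow with this demand has total load at least $|E|$, and hence overflow at least $|E|/2$. By vertex-transitivity and the triangle inequality, the average distance is at least $D/2$. So $|E|\ge D|d|/2$, and $h\ge D/4$.

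For the upper bound we use the shortening idea of~\cite{KS}. Take a feasible flow. On each path with more than $4D$ links, choose $i\in\{1,\dots,2D\}$ uniformly and keep only the first $i$ and the last $i$ links. Join the two inner ends to a uniformly random node by uniformly random shortest paths. A node lies on paths of total rate at most $\Delta$, and is an inner end of each with probability at most $1/(2D)$. The expected added load is therefore at most $\lambda\Delta/(2Dn)\le1$ per link. After removing cycles and taking expectations, we have a flow with the same demand, load at most $2$, and paths of at most $6D$ links. Thus $h\le6D$.
\end{proof}

\begin{remark}\normalfont
The two capacity profiles of~\cite{CYTT}, $\beta=1$ and $\beta=2$, are exactly the endpoints of the range in (b) where depth is costly. For $\theta=1$ and $n$ nodes, part (c) gives $\Theta(\log n)$ on rings and square tori, $\Theta(\log\log n)$ on hypercubes, and $\Theta(1)$ on complete graphs.
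\end{remark}

\subsection{Hard Instances for Exponential Prices}

The mechanisms of~\cite{AAP,CYTT} post a price of the form $\phi(u)=a(\mathrm{e}^{gu}-1)$ on every link. They serve an agent if she can pay and fits. No choice of the two parameters makes this rule universally optimal.

\begin{theorem}\label{thm:exp}
For infinitely many $n$ there is a line with $n$ links, with all single paths as types and $\theta=1$, on which $\alpha^*=\Theta(\log\log n)$, while for all $a,g>0$ the exponential price has ratio $\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Take an integer $b\ge25$, and put $L=2b+4$ and $n=(b+1)^{L+1}-1$. Then $b=\Theta(\log n/\log\log n)$. Give link $i\in\{1,\dots,n\}$ capacity $5^{L-j}$, where $(b+1)^j$ is the largest power of $b+1$ dividing $i$. A path has at most $b$ links of its smallest capacity, and its other links are at least five times larger. The first $b$ links all have capacity $c=5^L$. Hence $w=b$, and $\alpha^*=\Theta(\log b)$ by Corollary~\ref{cor:ex}(a).

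We show that exponential prices have ratio at least $b/2$. All rates are taken to zero, and we omit the vanishing rounding errors.

Suppose first that $\phi(1)\le1/b$ or $g\ge b\ln b$. Send total rate $c$ for the path formed by the first $b$ links, and then total rate $c$ for each of these links alone. The first batch raises their utilization to a level $u$ with $u=1$ or $\phi(u)=1/b$. If $u<1$, then $\phi(1)>1/b$, so $g\ge b\ln b$ and $\phi(u+1/b)\ge\mathrm{e}^{g/b}\phi(u)\ge1$. In either case each link admits at most $c/b$ more. Thus $\ALG\le2c$, while $\OPT\ge bc$.

Suppose now that $\phi(1)>1/b$ and $g<b\ln b$. Then
\[
\phi(u)\ge agu\ge\mathrm{e}^{-g}\phi(1)\,u\ge b^{-b-1}u .
\]
At least $(b+1)^L$ links have capacity $5^L$, so $\sum_e1/C_e\ge((b+1)/5)^L\ge b^{b+2}$. Send total rate one for the whole line, so that $\OPT=1$. Once rate $x$ has been served, the price of this path is at least $bx$. Hence $\ALG\le1/b$.
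\end{proof}

\subsection{Hardness of Computing the Ratio}

One might hope to replace the test in \textsf{STP} by computing $\Lambda$ in advance. This is intractable in general. The result is closely related to the inapproximability of longest directed paths~\cite{BHK}, and we give a direct reduction.

\begin{theorem}\label{thm:np}
It is NP-hard to approximate $\Lambda$, and hence $\alpha^*$, within any constant factor. This holds for directed networks with unit capacities, $\theta=1$, and all single paths as types.
\end{theorem}

\begin{proof}
Here $M$ is the length of a longest path. A unit demand on that path shows that $h=\max\{1,M/2\}$. Given a digraph $G$ on $N$ nodes with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}.

Let $H_0$ be a single node, which is its entry, its exit and its \emph{top}. The graph $H_{j+1}$ consists of a fresh copy of $G$, its top, and two copies of $H_j$, its children. Add arcs from $t_1$ to the entry of the first child, from the exit of the first child to the entry of the second, and from the exit of the second to $s_2$. The entry of $H_{j+1}$ is $s_1$ and its exit is $t_2$. For a constant integer $K$, the network is $H_J$ with $J=K\lceil\log_2N\rceil$. It has polynomial size.

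If the disjoint paths exist, then $M\ge2^J$ by induction, so $\Lambda\ge K\ln N$.

If they do not exist, a path that crosses a copy of $H_j$ from entry to exit stays in its top. Consider any path of $H_J$. A copy that it meets, but that contains neither of its ends, is crossed once from entry to exit. So if the path meets the top of a copy, then that copy or its parent contains an end of the path. At most $2(J+1)$ copies contain an end, and the path meets at most $6(J+1)$ tops. Hence $M\le6(J+1)N$, and $\Lambda\le2\ln N$ for large $N$. The two cases differ by the arbitrary constant factor $K/2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For small, subpath-closed requests with bounded value per unit rate, topology and capacities affect the order of the optimal competitive ratio only through the bottleneck number. Power-law prices with a self-tuned exponent attain this order on every network. For network design, this means that a long route is harmful only when many of its links are forced to be heavily loaded at the same time.

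We have not optimized the constants. It remains open whether deterministic posted prices suffice for rates as large as those of Theorem~\ref{thm:round}. It also remains open to characterize families without subpath closure, such as those with a large minimum path length or with few terminals. Remark~\ref{rem:gap} shows that a large minimum length requires a different invariant.

\end{document}
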